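# Dataset-Independent Convergence of Support Vector Machine Networks: A Polynomial Barrier for Piecewise-Linear Circuits on a Box, and Exponential Speed With Multipliers and One Phase Neuron

Claude

*Autonomous unpublished manuscript*

***Abstract*—Recurrent neural networks for the support vector machine (SVM) are meant to work in real time. Their error should therefore decay exponentially from every initial state, with constants that do not depend on the dataset. We prove that this is impossible for every network built from summers, piecewise-linear activations and $N$ integrators, if its weights are analytic in the data and its state stays in a box. On a one-parameter family of four-point datasets, the worst-case duality gap of such a network at time $s$ is at least of order $s^{-N}$, and on that family this order is attained. Networks that also contain smooth nonlinearities fail to be uniformly exponential whenever they have an interior equilibrium of nonzero index at one degenerate dataset. The obstruction is topological. Using multipliers and one neuron whose state lies on a circle, we construct a network for $l$ samples with $O(l^2)$ neurons, bounded states and gain $O(l^2)$. Its duality gap decays at one fixed exponential rate for every positive semidefinite kernel with diagonal at most 4 and every initial state. It trains the standard SVM as well as the generalized variant SVM (GVSVM) with $t\ge1$, and it tolerates polynomially small disturbances.**

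***Index Terms*—Brouwer degree, central path, exponential convergence, generalized variant SVM (GVSVM), lower bound, recurrent neural network (RNN), support vector machine (SVM).**

## I. Introduction

The support vector machine is one of the standard test problems for analog optimization. Given samples $x_1,\dots,x_l$, labels $y_i\in\{-1,1\}$, a feature map $\phi$ and a constant $c>0$, consider

$$\min_{w,b}\ P_t(w,b)=\frac12\|w\|^2+\frac{b^2}{2t}+c\sum_{i=1}^l\big(1-y_i(w^T\phi(x_i)+b)\big)^+ \tag{1}$$

where $a^+=\max(a,0)$. The case $t=\infty$ is the standard SVM, and $t=1$ is the variant of Mangasarian and Musicant [2]. General $t$ gives the GVSVM of Mohammadi, Mousavi and Effati [1].

Several recurrent networks solve the standard SVM [3]–[5]. For finite $t$ the dual has no equality constraint, and [1] solves it with $l$ neurons:

$$\frac{du}{ds}=\alpha\Big(-u+P_{[0,c]^l}\big(u-(\hat Ku-e)\big)\Big),\qquad \hat K_{ij}=y_iy_j\big(K(x_i,x_j)+t\big). \tag{2}$$

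Here $s$ is time, $K$ is the kernel, $e$ is the vector of ones and $P$ denotes projection. The main advantage claimed for (2) is global exponential convergence whatever the dataset, at the rate $\alpha\|\hat K\|^3/\|I+\hat K\|^2$ [1, Th. 6]. The argument takes $\hat K$ to be positive definite, which it need not be, and we shall see that the estimate cannot hold as stated. The question behind it remains. *Can any circuit of finite gain train the SVM at an exponential rate that is uniform over datasets and initial states?*

Existing upper bounds do not settle this. Contraction rates for networks like (2) depend on the spectrum of the data [6]. Prescribed-time dynamics [7] reach an equilibrium in finite time, which a Lipschitz field cannot do. Sonnevend, Stoer and Zhao [8], [9] wrote the central path of a linear program as a differential equation for a bounded matrix, but this equation must be started at a state that encodes the data. Bournez, Graça and Pouly [10] gave polynomial differential equations that compute online, from a prescribed initial state and with states that may grow in time.

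The closest lower bounds are those of Arjevani, Shalev-Shwartz and Shamir [11] and of Muehlebach and Jordan [12]. They limit the rate of a method of order $k$ by the $k$th root of the inverse condition number. They concern linear dynamics, or differentiable dynamics that can be linearized at the solution. Marino [13] showed that continuous circuits cannot make binary decisions in bounded time, but logarithmic decision times are compatible with uniform exponential convergence. None of these results excludes a network that exploits the corners of its activations. A corner can amplify an arbitrarily small signal in logarithmic time, as in $\dot z=|z|+\varepsilon$.

The contributions of this paper are the following.

1. A piecewise-linear network with $N$ neurons, analytic weights and an invariant box has worst-case duality gap $\Omega(s^{-N})$ and classifier error $\Omega(s^{-2N})$. No stability, symmetry or depth assumption is made (Theorem 1).
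2. Smooth nonlinearities do not give a uniform exponential rate if the network has an interior equilibrium of nonzero index at the degenerate dataset (Theorem 2).
3. A network with multipliers and one phase neuron has a uniform exponential rate for all normalized kernels, all $t\in[1,\infty]$ and all initial states (Theorem 3).
4. On the datasets that give the gap bound, the order $N$ is attained. On the same datasets, three piecewise-linear neurons converge exponentially if one is a phase neuron (Propositions 1 and 2).

Section II fixes the model, and Section III proves the lower bounds. Section IV presents the new network and its convergence. Section V gives the two examples, and Sections VI and VII discuss the results and conclude.

## II. Training Problem and Network Model

Throughout, $C$ and $\kappa$ denote positive constants that may change from line to line.

### A. Formulation

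Assume that $K$ is positive semidefinite with $K(x_i,x_i)\le4$, and put $B=1+4cl$. For $u\in[0,c]^l$ let $w=\sum_iu_iy_i\phi(x_i)$, so that $|w^T\phi(x_i)|\le4cl$. The optimal $w^*$ has this form. Clipping the bias to $[-B,B]$ does not increase (1), so there is an optimal pair $(w^*,b^*)$ with $|b^*|\le B$. On $[0,c]^l\times[-B,B]$ define

$$L(u,b)=\tfrac12\|w\|^2-e^Tu+b\,y^Tu-\frac{b^2}{2t}$$

and the *duality gap*

$$V(u,b)=\max_{u',b'}\big\{\nabla_uL^T(u-u')-\partial_bL\,(b-b')\big\} \tag{3}$$

where the maximum is over the same box.

*Lemma 1:* For all $(u',b')$ in the box, $V(u,b)\ge L(u,b')-L(u',b)$. Moreover,

$$V(u,b)\ge P_t(w,b)-P_t(w^*,b^*)+\tfrac12\|w-w^*\|^2+\frac{(b-b^*)^2}{2t}.$$

*Proof:* The first claim holds because $L$ is convex in $u$ and concave in $b$. Evaluating (3) gives

$$V=P_t(w,b)+\tfrac12\|w\|^2+\frac{b^2}{2t}-e^Tu+B\,|y^Tu-b/t|.$$

Since $ca^+\ge u_ia$ for every real $a$,

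$$P_t(w^*,b^*)\ge\tfrac12\|w^*\|^2+\frac{b^{*2}}{2t}+e^Tu-w^Tw^*-b^*y^Tu.$$

Add these two relations and use $|b^*|\le B$. ■

### B. Networks

*Definition 1:* A *network* with $N$ neurons is a system $\dot z=F(\theta,z)$, where $\theta$ is the dataset, $z\in\mathbb R^N$, and

$$g_i=f_i(\theta,z,g_1^+,\dots,g_{i-1}^+)\quad(1\le i\le m),\qquad F=f_{m+1}(\theta,z,g_1^+,\dots,g_m^+) \tag{4}$$

with $C^\infty$ functions $f_i$. The $g_i$ are its *preactivations*. Its state space $Z$ does not depend on $\theta$ and is forward invariant. Its output is a Lipschitz function of $(\theta,z)$, and is either a pair $(u,b)$ in the above box or a vector $w$.

The network is *piecewise linear* if each $f_i$ is affine in $(z,g^+)$, with coefficients that are real analytic in $\theta$. A *phase neuron* is a coordinate whose interval is closed into a circle, with $F$ and the output agreeing at the two ends.

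Saturations, maxima and absolute values are combinations of rectifiers $a\mapsto a^+$. Thus (2) is piecewise linear, with the invariant box $[0,c]^l$. We write $[a]_p^q$ for the projection of $a$ onto $[p,q]$.

### C. A Family of Four-Point Datasets

Take the linear kernel, $c=1$, any fixed $t\in(0,\infty]$, and

$$x_1=(1+\mu,\delta),\quad x_2=(1-\mu,-\delta),\quad x_3=-x_1,\quad x_4=-x_2,\quad y=(1,1,-1,-1).$$

Let $\mathcal F$ be the family of datasets $\theta=(\mu,\delta)$ with $|\mu|,|\delta|\le2^{-10}$. Let $\mathcal F_0$ be the subfamily with $\delta=0$. According to the type of output, the worst-case error at time $s$ is

$$E(s)=\sup_{\theta\in\mathcal F_0,\ z(0)\in Z}V(u(s),b(s))\qquad\text{or}\qquad E_w(s)=\sup_{\theta\in\mathcal F,\ z(0)\in Z}\|w(s)-w^*\|.$$

*Lemma 2:*

1. On $\mathcal F_0$, $V\ge2\mu(u_1+u_3)$ if $\mu>0$, and $V\ge2|\mu|(u_2+u_4)$ if $\mu<0$. If $\mu=0$ and $V=0$, then $e^Tu=1$.
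2. For small $\varepsilon$, $w^*=(1,0)$ at $\theta=(0,\varepsilon)$, and $w^*=(1,-\varepsilon/2)$ at $\theta=(\varepsilon^2/2,\varepsilon)$.

*Proof:* 1) Let $\mu\ge0$; the other case is symmetric. The first coordinate of $w$ is $w_1=(1-\mu)e^Tu+2\mu(u_1+u_3)$. Hence

$$L(u,0)=\frac12\Big(w_1-\frac1{1-\mu}\Big)^2+\frac{2\mu(u_1+u_3)}{1-\mu}-\frac1{2(1-\mu)^2}.$$

For $u'=(0,1,0,1)/(2(1-\mu)^2)$ we have $L(u',b)\le-1/(2(1-\mu)^2)$. Apply Lemma 1.

2) With $b=0$, all four margins equal 1 in both cases. The optimality conditions hold with $u_i=1/4$ in the first case. In the second they hold with $u_1=u_3=1/8+\varepsilon^2/16$ and $u_2=u_4=3/8+\varepsilon^2/16$. ■

## III. Theoretical Study of the Attainable Rate

We look for a trajectory that barely reacts when the dataset $\theta=0$ is perturbed, and we build it one order at a time. The difficulty is that a solution of one order may lie on a corner like that of $\dot z=|z|$, where a forcing of the next order destroys it. An integer invariant allows us to avoid such solutions at every order.

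### A. Index of a Homogeneous Circuit

A *homogeneous circuit* $G(\xi,r)\in\mathbb R^N$ has the form (4), with each $f_i$ linear in the state $\xi\in\mathbb R^N$, an input vector $r$ and the rectified signals. We write $G(\xi)=G(\xi,0)$.

A *pattern* is a vector $\sigma\in\{-,0,+\}^m$, and $\sigma\preceq\tau$ means that $\sigma_i\in\{0,\tau_i\}$ for all $i$. The pattern of a point is the sign vector of its preactivations. The circuit $G_\sigma$ is obtained by replacing $g_i^+$ by $g_i$ if $\sigma_i=+$ and by $0$ if $\sigma_i=-$. The other rectifiers are kept.

If $\sigma$ has no zeros, $G_\sigma(\xi)$ is linear. Let $\lambda>0$ be smaller than every positive eigenvalue of these finitely many linear maps. Then $\lambda\xi-G_\sigma(\xi)$ vanishes only at the origin, for every $\sigma$.

*Definition 2:* The *index* $\operatorname{ind}G$ is the Brouwer degree of $\xi\mapsto\lambda\xi-G(\xi)$ at the origin. By homotopy invariance [16], it is the same for all such $\lambda$.

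Order the polynomials in $s$ by their sign for large $s$. Rectifiers, and hence circuits, then act on polynomials, and a polynomial curve has a pattern. The transform in the next proof is in the spirit of the rational complementarity problem of Heemels, Schumacher and Weiland [14], which uses high frequencies where we use low ones.

*Lemma 3:* Let $\operatorname{ind}G\ne0$, and let $r(s)$ be a polynomial input. Then $p'=G(p,r)$ has a polynomial solution whose pattern $\tau$ satisfies $\operatorname{ind}G_\tau\ne0$.

*Proof:* Call a pattern *feasible* if it is the pattern of a polynomial solution. Fix one solution $p_\sigma$ for each feasible $\sigma$. Let $B_0=\max_\sigma\|p_\sigma(0)\|$, with $B_0=0$ if there is none.

For $p=\sum_jp_js^j/j!$ put $\hat p=\sum_jp_j\lambda^{-j}$. The transform of $p'$ is $\lambda(\hat p-p(0))$. For small $\lambda$, the transform preserves the signs of any finite set of polynomials. Put $\Psi(\xi)=\lambda\xi-G(\xi,\hat r)$, and evaluate the preactivations $g_i(\xi)$ with the input $\hat r$. For small $\lambda$, the point $\hat p_\sigma$ then has pattern $\sigma$, and

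$$\Psi(\hat p_\sigma)=\lambda p_\sigma(0). \tag{5}$$

Let $K_\tau$ be the set of points whose pattern is $\preceq\tau$. On $K_\tau$ the circuit agrees with the linear circuit of any zero-free pattern $\tau'\succeq\tau$, and $K_\tau$ is defined by sign conditions on the preactivations of that linear circuit. So $K_\tau$ is convex, the $g_i$ are affine on it, and $\Psi$ is affine and injective on it.

For $h>0$, the *pattern of $\xi$ at threshold $h$* keeps the sign of $g_i(\xi)$ if $|g_i(\xi)|>h$ and has a zero otherwise. Let $\omega_\sigma(\xi)$ be the length of the set of $h\in[\lambda,1]$ for which this pattern is $\sigma$. It is continuous in $\xi$. Let $\omega$ be the sum of the $\omega_\sigma$ over feasible $\sigma$.

*Step 1: For small $\lambda$, $\omega>0$ on the compact set $S=\{\xi:\|\Psi(\xi)\|\le B_0\lambda\}$.*

Suppose not. The offending pairs $(\lambda,\xi)$ form a semialgebraic set. It therefore contains a curve $\xi(\lambda)$, defined for all small $\lambda$, that is given by a convergent Puiseux series [17].

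Fix an irrational $a\in(0,1)$. Every rational exponent below $a$ is uniquely $f-j$, with $f\in(a-1,a)$ and an integer $j\ge0$. For $\nu>0$, define a linear map $\Theta$ from Puiseux series to polynomials by

$$\Theta(\lambda^{f-j})=\nu^f s^j/j!$$

and by discarding all terms with exponent above $a$. Then $\Theta(\lambda q)=(\Theta q)'$ and $\Theta\hat r=r$. Also $\Theta q=0$ if $q=O(\lambda)$.

If the leading exponent of $q$ is below $a$, then $\Theta q$ has the sign of $q$ for small $\nu$. Otherwise $\Theta q=0$. Choose one $\nu$ that works for all preactivations of $\xi(\lambda)$, so that $\Theta(g_i^+)=(\Theta g_i)^+$. Applying $\Theta$ to $\Psi(\xi(\lambda))=O(\lambda)$ shows that $\Theta\xi$ is a polynomial solution. For small $\lambda$, its pattern is that of $\xi(\lambda)$ at every threshold in $[\lambda^a,2\lambda^a]$. Hence $\omega(\xi(\lambda))>0$, a contradiction.

*Step 2: A bounded correction of $\Psi$.*

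Fix a small $\lambda$, and choose $\omega_0>0$ with $\omega>\omega_0$ on $S$. Define

$$\pi_\xi=\frac{\sum_{\sigma\text{ feasible}}\omega_\sigma(\xi)\,p_\sigma}{\max(\omega(\xi),\omega_0)},\qquad \Phi(\xi)=\Psi(\xi)-\lambda\pi_\xi(0).$$

The map $\Phi$ is continuous and differs from $\lambda\xi-G(\xi)$ by a bounded map. So its degree on a large ball is $\operatorname{ind}G$. All its zeros lie in $S$.

Let $\xi$ be a zero with pattern $\tau$. The feasible $\sigma$ with $\omega_\sigma(\xi)>0$ form a chain below $\tau$, so $\hat\pi_\xi\in K_\tau$. By (5), $\Psi(\hat\pi_\xi)=\lambda\pi_\xi(0)=\Psi(\xi)$, and injectivity gives $\xi=\hat\pi_\xi$. Thus $\tau$ is the top of the chain. In particular, $\tau$ is feasible, and $|g_i(\xi)|>\lambda$ whenever $\tau_i\ne0$. It follows that the sets $Z_\tau$ of zeros with pattern $\tau$ are compact and pairwise disjoint.

*Step 3: Counting the zeros.*

Choose bounded open neighborhoods $U_\tau$ of the nonempty $Z_\tau$, with disjoint closures. Take them so small that, on the closure of $U_\tau$, we have $\omega>\omega_0$, the nonzero signs of $\tau$ persist, and $|g_i|<\lambda$ whenever $\tau_i=0$. On that closure we still have $\hat\pi_\xi\in K_\tau$ and $\Psi(\hat\pi_\xi)=\lambda\pi_\xi(0)$.

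Subtract the circuit at $\hat\pi_\xi$ from the circuit at $\xi$. If $d_i$ is the difference of the $i$th preactivations, the rectified signals differ by $d_i$, $0$ or $d_i^+$ according as $\tau_i$ is $+$, $-$ or $0$. Hence

$$\Phi(\xi)=\lambda(\xi-\hat\pi_\xi)-G_\tau(\xi-\hat\pi_\xi).$$

Additivity and the product formula for the degree [16] give

$$\operatorname{ind}G=\sum_\tau\operatorname{ind}G_\tau\cdot\deg(\xi\mapsto\xi-\hat\pi_\xi,\ U_\tau,\ 0).$$

The left side is nonzero, so $\operatorname{ind}G_\tau\ne0$ for some feasible $\tau$. ■

### B. Slow Trajectories

Let $z_0$ be an equilibrium of a network for $\theta=0$, and let $\sigma^0$ be its pattern. Replace each $f_i$ by its differential in $(z,g^+)$ at this point, and add a separate input $r_i$ to it. This gives a homogeneous circuit $G$, and $G_{\sigma^0}$ is the directional derivative of $F(0,\cdot)$ at $z_0$. The *index of $z_0$* is $\operatorname{ind}G_{\sigma^0}$.

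Order the formal series in $\mathbb R[s][[\varepsilon]]$ by the sign of their first nonzero coefficient. The circuit (4) acts on series $z_0+O(\varepsilon)$ through this order and the Taylor series of the $f_i$.

*Lemma 4:* Let $z_0$ have nonzero index, and let $\theta(\varepsilon)$ be a polynomial curve with $\theta(0)=0$. Then $\dot z=F(\theta(\varepsilon),z)$ has a formal solution

$$z=z_0+\varepsilon p_1(s)+\varepsilon^2p_2(s)+\cdots \tag{6}$$

with polynomial coefficients, in which $p_1$ depends only on $\theta'(0)$.

*Proof:* Suppose that $p_1,\dots,p_k$ solve the equation modulo $\varepsilon^{k+1}$. Let $\sigma^k$ be the pattern of the preactivations modulo $\varepsilon^{k+1}$, and suppose that $\operatorname{ind}G_{\sigma^k}\ne0$. This holds for $k=0$.

Adding $\varepsilon^{k+1}p$ changes no lower-order coefficient. Let $\gamma_i$ be the coefficient of $\varepsilon^{k+1}$ in $g_i$. The corresponding coefficient of $g_i^+$ is $\gamma_i$, $0$ or $\gamma_i^+$ according as $\sigma_i^k$ is $+$, $-$ or $0$. So the equation of order $k+1$ is $p'=G_{\sigma^k}(p,r)$, where the polynomial input $r$ is determined by $p_1,\dots,p_k$ and the first $k+1$ derivatives of $\theta$. Lemma 3, applied to $G_{\sigma^k}$, gives $p_{k+1}$ with $\operatorname{ind}G_{\sigma^{k+1}}\ne0$. ■

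*Lemma 5:* In Lemma 4, suppose that the network is piecewise linear. Then $\deg p_1\le N$, and there are $s_0\ge1$, $\kappa$ and $C$ with the following property. Whenever $T\ge s_0$ and $0<\varepsilon T^N\le\kappa$, the equation $\dot z=F(\theta(\varepsilon),z)$ has an exact solution on $[s_0,T]$ with

$$\|z(s)-z_0-\varepsilon p_1(s)\|\le C(\varepsilon s^N)^2. \tag{7}$$

Each of its preactivations either vanishes identically or equals $\varepsilon^kq_k(s)(1+O(\varepsilon s^N))$ and has the sign of $q_k$. Here $q_k$ is a fixed polynomial without zeros in $[s_0,\infty)$.

*Proof:* The patterns $\sigma^k$ increase, so they equal a fixed $\sigma$ from some order $J\ge1$ on. Choose a zero-free $\tau\succeq\sigma$. Its linear circuit has field $Az+a$ and preactivations $c_i^Tz+d_i$, with coefficients analytic in $\varepsilon$. The series (6) solves $\dot z=Az+a$.

By Weierstrass preparation, the characteristic polynomial of $A$ factors as $\chi_0\chi_1$ with analytic coefficients, where $\chi_0$ is monic of degree $n\le N$. At $\varepsilon=0$ we have $\chi_0(\zeta)=\zeta^n$ and $\chi_1(0)\ne0$. The Cayley–Hamilton theorem gives $\chi_1(\partial_s)\chi_0(\partial_s)\dot z=0$. The operator $\chi_1(\partial_s)$ is injective on $\mathbb R[s][[\varepsilon]]$, as its term of order zero shows. So $\chi_0(A)\dot z=\chi_0(\partial_s)\dot z=0$. The formal initial value $\xi=z|_{s=0}$ therefore satisfies

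$$\chi_0(A)(A\xi+a)=0,\qquad c_i^T\xi+d_i=0,\qquad c_i^TA^j(A\xi+a)=0 \tag{8}$$

for all $i$ with $\sigma_i=0$ and all $0\le j<N$.

System (8) is linear over the ring of convergent power series in $\varepsilon$, which is a principal ideal domain. In Smith normal form, each unknown is either free or equal to a convergent series. Truncating the free unknowns gives a convergent solution that agrees with $\xi$ through order $J$.

From now on let $z$ be the real solution of $\dot z=Az+a$ with this initial value. Its expansion agrees with (6) through order $J$. By (8), it satisfies $\chi_0(\partial_s)\dot z=0$, and $c_i^Tz+d_i$ vanishes identically when $\sigma_i=0$.

Let $q$ be any other function $c_i^Tz+d_i$, or a coordinate of $z-z_0$. Then

$$q^{(n+1)}=\varepsilon\sum_{j=1}^n\beta_j(\varepsilon)\,q^{(j)}$$

with bounded $\beta_j$. Write $q=\varepsilon^k(q_k+\Delta)$, where $\varepsilon^kq_k$ is the leading term. For a coordinate of $z-z_0$ we take $k=1$, even if $q_1=0$. The equation shows that $d=\max(\deg q_k,0)$ is at most $n$. Also $\Delta^{(j)}(0)=O(\varepsilon)$ for $j\le n$.

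For $s\ge1$, let $Q$ be the maximum of $|\Delta^{(n+1)}|$ on $[0,s]$. On this interval $|\Delta^{(j)}|\le C\varepsilon s^{n-j}+Qs^{n+1-j}$ for $j\le n$, and so

$$Q\le C\varepsilon\big(\varepsilon s^{n-1}+Qs^n+s^{d-1}\big).$$

If $\varepsilon s^N$ is small, this gives $Q\le C\varepsilon s^{d-1}$ and $|\Delta(s)|\le C\varepsilon s^{n+d}$. This proves (7).

For $\sigma_i\ne0$ we have $|q_k(s)|\ge\kappa s^d$ for large $s$, so $c_i^Tz+d_i$ has sign $\sigma_i$ on $[s_0,T]$. On that interval the network agrees with its linear circuit along $z$. Hence $z$ is an exact solution of the network. ■

### C. Lower Bounds

*Theorem 1:* Let a piecewise-linear network with $N$ neurons have a compact box as its state space. Then there is $\kappa>0$ such that, for all large $s$ and according to the type of output,

$$E(s)\ge\kappa s^{-N}\qquad\text{or}\qquad E_w(s)\ge\kappa s^{-2N}.$$

For the first bound, the network need only be defined on $\mathcal F_0$.

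*Proof:* Replace $F$ by $F(\theta,P_Zz)+P_Zz-z$. This is again piecewise linear, and it is unchanged on $Z$. By invariance, the original field does not point outward on any face. So whenever a coordinate of a solution exceeds one of its bounds by $q>0$, we have $\dot q\le-q$.

We first find an equilibrium of nonzero index. For $\theta=0$ the field is $G(z,r)$, where $G$ is its linear part and the constant input $r$ collects its offsets. Since $F+z$ is bounded,

$$G(z)=\lim_{a\to\infty}F(0,az)/a=-z$$

and $\operatorname{ind}G=1$. Lemma 3 gives a polynomial solution whose pattern has nonzero index. Solutions of $\dot z=-z+O(1)$ are bounded, so this polynomial is a constant $z_0$. It lies in $Z$ by the inequality $\dot q\le-q$.

The solutions of Lemma 5 also lie in $Z$. Indeed, each excess $q$ is a preactivation. If it were positive, dividing $\dot q\le-q$ by $\varepsilon^k$ and letting $\varepsilon\to0$ would give $q_k'\le-q_k<0$ for all large $s$. No polynomial satisfies this.

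For the first bound, let $(u^0,b^0)$ be the output at $(0,z_0)$. If its gap is positive, the constant trajectory proves the claim. Otherwise $e^Tu^0=1$ by Lemma 2. Suppose that $u_1^0+u_3^0\ge1/2$, and take $\theta=(\varepsilon,0)$; in the other case take $\theta=(-\varepsilon,0)$. Put $\varepsilon=\kappa_1T^{-N}$. By Lemma 5, $\|z(T)-z_0\|\le C\kappa_1$. For small $\kappa_1$ the output has $u_1+u_3\ge1/4$. Lemma 2 then gives $E(T-s_0)\ge\varepsilon/2$.

For the second bound, take the curves $(0,\varepsilon)$ and $(\varepsilon^2/2,\varepsilon)$. They share the same $p_1$. By (7), the two outputs at time $T$ differ by at most $C\varepsilon^2T^{2N}$. This is at most $\varepsilon/4$ when $\varepsilon=\kappa_1T^{-2N}$ and $\kappa_1$ is small. The optimal classifiers differ by $\varepsilon/2$, so $E_w(T-s_0)\ge\varepsilon/8$. ■

For fixed $t$, the estimate of [1, Th. 6] is uniform on $\mathcal F_0$, so it contradicts Theorem 1. No redesign of (2) within the class of that theorem can restore it.

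*Theorem 2:* Let a network, not necessarily piecewise linear, have an equilibrium $z_0$ of nonzero index for $\theta=0$ in the interior of $Z$. Then $e^{\rho s}E(s)\to\infty$, respectively $e^{\rho s}E_w(s)\to\infty$, for every $\rho>0$. The index is nonzero in each of the following cases.

1. No preactivation vanishes at $z_0$.
2. For $\theta=0$, all trajectories starting near $z_0$ satisfy $\|z(s)-z_0\|\le C\|z(0)-z_0\|$ for $s\ge0$.

*Proof:* Fix $a>0$ and put $T=a\log(1/\varepsilon)$. Let $C_1$ be a Lipschitz constant of $F$ near $(0,z_0)$, and truncate (6) at an order $J\ge C_1a+2$.

For small $\varepsilon$ and $s_0\le s\le T$, the truncated formal preactivations have the signs $\sigma^J$. Rectifiers are Lipschitz, so Taylor's theorem, applied node by node, shows that the truncated series solves the equation up to $O(\varepsilon^{J+1}T^C)$. By Gronwall's inequality, the exact solution with the same value at $s_0$ stays within $O(\varepsilon^{J+1}T^Ce^{C_1T})=o(\varepsilon^2)$ of it. Thus

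$$z(T)=z_0+\varepsilon p_1(T)+O(\varepsilon^2T^C).$$

The last two paragraphs of the preceding proof now give an error of at least $e^{-T/a}/8$ at time $T-s_0$, for all large $T$. Since $a$ is arbitrary, the first claim follows.

In case 1), $G_{\sigma^0}$ is linear and its index is $\pm1$. In case 2), rescaling trajectories about $z_0$ shows that all solutions of $\dot\xi=G_{\sigma^0}(\xi)$ are bounded. So $\lambda\xi-G_{\sigma^0}(\xi)$ has no nonzero root for any $\lambda>0$. Letting $\lambda\to\infty$ shows that the index is 1. ■

## IV. A Uniformly Exponential Neural Network and Its Convergence

### A. Neural Network With One Phase Neuron

In this section $x$ denotes a point of the cube $\Omega=[-1,1]^n$. Unmarked norms are the largest absolute entry, and all constants are absolute. Let $H(x)=Mx+q$ satisfy

$$M+M^T\succeq0,\qquad \|H(x)\|\le1\ \text{ on }\Omega \tag{9}$$

and let

$$\mathcal V(x)=\max_{x'\in\Omega}H(x)^T(x-x')=H(x)^Tx+\|H(x)\|_1 .$$

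This function is convex. On $\Omega$ it takes values in $[0,2n]$ and is $3n$-Lipschitz.

The SVM with any $t\in[1,\infty]$ has this form with $n=l+1$. Put $u_i=c(1+x_i)/2$ and $b=Bx_n$, and take

$$H=\frac1{2B^2}\Big(\frac c2\nabla_uL,\ -B\,\partial_bL\Big).$$

Then (9) holds and $V=2B^2\mathcal V$. The entries of $M$ and $q$ are affine in the kernel values and in $1/t$, so $t=\infty$ needs no large weight.

The network has four parts: a *path follower* $\omega=(x,R)$ in $\mathcal B=\Omega\times[-2,2]^{n\times n}$, an *output* $v\in\Omega$, a *latch* $h\in[0,2]$, and a *phase* $\psi\in\mathbb R/3\mathbb Z$. Put

$$X=\operatorname{diag}(x),\quad D=I-X^2,\quad A=I+X^2,\quad p=R\big(x-DH(x)\big),\quad \Gamma=-2X\operatorname{diag}(p)$$

and define the polynomial field

$$W(\omega)=\Big(Dp,\ \ -R-R\Gamma-\Gamma R+R\big(A+\Gamma(2A+D)-DMD\big)R\Big). \tag{10}$$

Carrying a bounded matrix along the central path, so that no inversion is needed, is the idea of [8], [9]. The field (10) adapts it to (9), with the data-independent starting point $\omega_0=(0,I)$.

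Let $U=\mathcal V/(C_0n^2)$, where $C_0$ is a sufficiently large constant. For $j=0,1,2$, let $\chi_j=[\,2-4\operatorname{dist}(\psi,j)\,]_0^1$. The proposed network is

$$\begin{aligned}
\dot\omega&=\alpha\Big(-\omega+P_{\mathcal B}\big(\omega+\alpha^{-1}\big(6\chi_0(\omega_0-\omega)+\chi_1W(\omega)\big)\big)\Big)\\
\dot v&=a(x-v),\qquad \dot h=a-h,\qquad a=2\chi_2\big[h+U(v)-U(x)\big]_0^1\\
\dot\psi&=\tfrac12\big(\operatorname{dist}(\psi,\mathbb Z)+U(v)+\chi_2U(x)\big).
\end{aligned} \tag{11}$$

On $\mathcal B$ we have $\|p\|\le4n$ and $\|W\|=O(n^2)$. Fix $\alpha=O(n^2)$ with $\alpha\ge\max(6,2\|p\|,2\|W\|)$ on $\mathcal B$ for all data satisfying (9).

The state space is invariant. The right side of (11) is $O(n^2)$-Lipschitz jointly in the state and in $(M,q)$, the latter measured by the largest absolute row sum. This Lipschitz constant is what we call the gain.

*Phase $j$* is the arc $|\psi-j|\le1/2$, and its *plateau* is the part where $\chi_j=1$. A *cycle* consists of phases 0, 1 and 2. Phase 0 resets the path follower, phase 1 runs it, and phase 2 copies its result to the output if the latch fires. The last equation of (11) is a piecewise-linear relative of the theta neuron [15]. Its corners make each phase last for a time proportional to the number of correct digits.

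### B. Convergence Analysis

*Definition 3:* An *$\eta$-trajectory* is an absolutely continuous curve in the state space whose derivative differs from the right side of (11) by at most $\eta$ almost everywhere.

*Lemma 6:* Consider a passage of an $\eta$-trajectory through phase 1, and let $T=\exp\int\chi_1\,ds$. Suppose that the initial value of $\|\omega-\omega_0\|$ plus the integral of the disturbance norm is at most $\kappa n^{-4}T^{-5}$, for a small constant $\kappa$. Then $\mathcal V(x)\le2n/(T-1)$ at the end of the phase.

*Proof:* Where $D$ and $R$ are invertible, put

$$\beta=D^{-1}x,\qquad Y=D^{-1}(R^{-1}-A)D^{-1},\qquad \zeta=\beta+Yx .$$

Along the field $W$ we have $D'=\Gamma D$ and $A'=-\Gamma D$. For $Q=R^{-1}-A$, (10) gives $Q'=Q+\Gamma Q+Q\Gamma+DMD$. Therefore

$$Y'=Y+M,\qquad \zeta'=(AD^{-2}+Y)Dp+(Y+M)x=\zeta-q. \tag{12}$$

The last step uses $(AD^{-2}+Y)Dp=D^{-1}R^{-1}p=\beta-H(x)$. At $\omega_0$, both $Y$ and $\zeta$ vanish.

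Let $\tau(s)=\exp\big(\int^s\chi_1\big)-1$, with the integral starting at the beginning of the phase. Consider the errors $Y-\tau M$ and $\zeta+\tau q$. As long as their entries are at most $1/(4n)$ in absolute value,

$$\beta=-\tau H(x)+r,\qquad \|r\|\le\tfrac12. \tag{13}$$

Hence $D_{ii}^{-1}=1+x_i\beta_i\le2T$. The matrix $R^{-1}=A+DYD$ has entries of size at most $3T$, and its symmetric part is at least $\frac34I$. So the spectral norm of $R$ is at most $4/3$.

These bounds keep $\omega$ in a compact subset of the domain of $(Y,\zeta)$. They also make the projection in (11) inactive, because $D_{ii}\le2(1-|x_i|)$. Finally, they show that the derivative of $\omega\mapsto(Y,\zeta)$ has norm $O(n^3T^4)$.

By (12), each error $\Delta$ satisfies $\dot\Delta=\chi_1\Delta$ up to the image of the disturbance under this derivative. The errors are thus at most $Cn^3T^5\cdot\kappa n^{-4}T^{-5}\le1/(8n)$. By continuity, (13) holds throughout the phase. It gives

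$$\tau\mathcal V(x)\le\sum_i|\beta_i|(1-|x_i|)+2\|r\|_1\le n/2+n\le2n.\qquad■$$

*Theorem 3:* There is an absolute constant $C$ such that, for all $(M,q)$ satisfying (9), every $\eta$-trajectory of (11) from every initial state satisfies

$$\mathcal V(v(s))\le Cn^2\max\big(e^{-s/61},\ \eta^{1/30}\big),\qquad s\ge0. \tag{14}$$

In particular, let $K$ be any positive semidefinite kernel with $K(x_i,x_i)\le4$, and let $t\in[1,\infty]$. Then the undisturbed network has SVM duality gap at most $CB^2l^2e^{-s/61}$.

*Proof:* Let $\epsilon$ be the maximum in (14). Since $U\le2/(C_0n)$, we may assume $\epsilon\le2/(C_0n)$. Put $S=61\log(1/\epsilon)\le s$. The initial state is arbitrary, so it suffices to show that $U(v(S))\le16\epsilon$ for every $\eta$-trajectory on $[0,S]$.

Write $g=U(v)$ and $k=U(x)$. The total disturbance $\nu=\eta S$ is at most $\epsilon^{29}$. The $O(1)$ terms below do not depend on $C_0$, which is chosen so large that $\log(1/g)$ dominates them.

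*Step 1: Basic estimates.* The function $U$ is 1-Lipschitz. So $g$ changes by at most $\nu$ during phases 0 and 1, and $k$ changes by at most $\nu$ during phase 2. Convexity gives $\dot g\le a(k-g)+\eta$. Hence, for $s'\le s''$ in the same passage through phase 2,

$$g(s'')\le\max\big(g(s'),k(s')\big)+2\nu. \tag{15}$$

Off the plateaus $\dot\psi\ge1/9$, so the phases occur in order and the time spent there in each phase is $O(1)$. At the speed $(|\psi-j|+\gamma)/2$, crossing a plateau takes

$$4\log\big(1+1/(4\gamma)\big)=4\log(1/\gamma)+O(1). \tag{16}$$

Suppose that $g(s'')\ge\epsilon$. By the preceding estimates, the input $g+\chi_2k$ has been at least $g(s'')/2$ on the plateau of the current phase up to time $s''$. Therefore

$$\text{the time spent in that phase up to }s''\text{ is at most }5\log(1/g(s'')). \tag{17}$$

*Step 2: If a cycle starts with $g=\gamma\ge\epsilon$, then $g\le2\gamma$ during the cycle and $g\le\gamma^2$ at its end.*

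Put $\Lambda=\log(1/\gamma)$. By (16), $\int\chi_0$ and $\int\chi_1$ both equal $4\Lambda+O(1)$. The projection is inactive in phase 0, so this phase ends with $\|\omega-\omega_0\|=O(\gamma^{24})$. Since $n\gamma\le2/C_0$, Lemma 6 applies with $T$ of order $\gamma^{-4}$. Thus $k\le\gamma^3$ throughout phase 2. By (15), $g\le2\gamma$ there, and so its plateau lasts at least $4\Lambda-O(1)$.

Suppose that $g\ge\gamma^2/2$ on the whole plateau. While $h\le1/2$, we have $\dot h\ge h+\gamma^2/4$. So after time $2\Lambda+O(1)$, we have $h\ge1/2$ and $a\ge1$ for the rest of the plateau. Then $\dot g\le-g+2\gamma^3$, and $g<\gamma^2/2$ after a further time $\Lambda+O(1)$. This is a contradiction. Hence $g<\gamma^2/2$ at some moment, and (15) gives the claim.

*Step 3: If phase 2 starts with $g\le2\epsilon$, directly after a time of at least $\log(1/\epsilon)$ outside phase 2, then $g\le8\epsilon$ during this phase.*

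Outside phase 2 the latch decays, so initially $h\le3\epsilon$. If initially $k\le7\epsilon$, the claim follows from (15). Otherwise $h+g-k\le-2\epsilon$ initially. While $a=0$, this quantity rises by at most $3\nu$. So $a$ stays zero and $g\le3\epsilon$.

*Step 4: Conclusion.* A cycle that starts with $g<\epsilon$ has $g\le8\epsilon$ throughout, by (16) and Step 3. A cycle that starts with $\epsilon\le g\le8\epsilon$ has $g\le16\epsilon$ throughout and ends with $g\le\epsilon$, by Step 2. So once a cycle starts with $g\le8\epsilon$, we have $g\le16\epsilon$ until time $S$.

Suppose that $g(S)>16\epsilon$. Then the values $\gamma_1,\dots,\gamma_m$ of $g$ at the starts of cycles all exceed $8\epsilon$, and $\gamma_{j+1}\le\gamma_j^2$. By (17), cycle $j<m$ lasts at most $15\log(1/\gamma_{j+1})$. These times sum to at most $30\log(1/\epsilon)$. The last, unfinished cycle adds at most $15\log(1/\epsilon)$.

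It remains to bound the time $s_1$ at which the first cycle starts, where $s_1=S$ if $m=0$. We have $g(s_1)>8\epsilon$. Let $s_2$ be the first time in $[0,s_1]$ that lies in phase 2, with $s_2=s_1$ if there is none. By (17), $s_1-s_2\le5\log(1/\epsilon)$. If $g(s_2)>2\epsilon$, then (17) gives $s_2\le10\log(1/\epsilon)$. Otherwise Step 3 forces $s_2<\log(1/\epsilon)$.

Altogether $S\le60\log(1/\epsilon)$, a contradiction. ■

By Lemma 1, the classifier $w$ and the primal objective converge exponentially too. So does the bias when $t$ is finite.

### C. Comparison With Other Neural Networks

Table I compares the guarantees. For $\theta=0$, the network of [4] has an equilibrium with all multipliers strictly between their bounds, so case 1) of Theorem 2 applies to it.

**TABLE I. Size and Worst-Case Convergence**

| Network | Integrators | Products of states | Worst-case duality gap |
|---|---|---|---|
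| Xia and Wang [4] | $l+1$ | none | not exponential, already for $l=4$ |
| GVSVM network (2) | $l$ | none | not exponential, already for $l=4$ |
| Any piecewise-linear network on a box | $N$ | none | $\Omega(s^{-N})$ for $l=4$ |
| Proposed network (11) | $l^2+4l+5$ | $O(l^3)$ | $O(B^2l^2e^{-s/61})$ |

The rate in (14) does not come from an unbounded rescaling of time. Dividing the right side of (11) by $Cn^2$ gives a network of gain and speed at most 1. Its settling time to a gap $\varepsilon\le1/2$ is $O(l^2\log(Bl/\varepsilon))$.

## V. Examples

Both examples concern $\mathcal F_0$. They produce a number $v\in[-1,1]$ and return

$$u_1=u_3=\frac{1-v}{4(1+\mu)^2},\qquad u_2=u_4=\frac{1+v}{4(1-\mu)^2},\qquad b=0.$$

The gap of this output is Lipschitz in $(\mu,v)$. It vanishes when $\mu=0$ and when $v=\operatorname{sgn}\mu$. Hence

$$V\le C\min\big(|\mu|,\ |v-\operatorname{sgn}\mu|\big). \tag{18}$$

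By symmetry, we take $\mu>0$ in the proofs.

### A. The Order $N$ Is Attained

Let $d(a)=a-[a]_{-1}^1$, $o=|d(z_1)|$ and $z_{N+1}=\mu$. Consider

$$\dot z_1=z_2-2d(z_1),\qquad \dot z_j=z_{j+1}-2d(z_j)-[z_j]_{-o}^{\,o}\quad(2\le j\le N),\qquad v=[z_1]_{-1}^1. \tag{19}$$

This network is piecewise linear, and it leaves $[-2,2]^N$ invariant.

*Proposition 1:* The network (19) has $E(s)=O(s^{-N})$.

*Proof:* For $j\ge2$, write $\dot z_j=z_{j+1}-r_j(s)z_j$ with $0\le r_j\le2$, taking $r_j=1$ where $z_j=0$. The derivative of $z_j\exp\int r_j$ has the sign of $z_{j+1}$. By Rolle's theorem, $z_2$ has at most $N-1$ zeros.

Next, every unit interval $I$ satisfies

$$\int_I|z_2|\,ds\ge\kappa\max_I\max_{2\le j\le N+1}|z_j|. \tag{20}$$

Otherwise, normalize a sequence of counterexamples so that the maximum is 1. The functions are then uniformly Lipschitz, so $z_2\to0$ uniformly. Integrating the equations shows in turn that $z_3,\dots,z_{N+1}\to0$ uniformly, a contradiction.

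Between zeros of $z_2$, the coordinate $z_1$ passes through at most three stages, in the following order.

1. It lies beyond $-\operatorname{sgn}z_2$. Here $\dot o=-|z_2|-2o$. So $o$ decays exponentially, and by (20) the stage ends within time $O(\log(1/\mu))$.
2. It lies in $[-1,1]$. Here $\int|z_2|\le2$. By (20), the times at which some $|z_j|$ exceeds 1 are covered by $O(1)$ unit intervals. Between them, $z_1$ is a polynomial bounded by 1 with leading term $\mu s^N/N!$. So the stage lasts $O(\mu^{-1/N})$.
3. It lies beyond $\operatorname{sgn}z_2$. Here $\dot o=|z_2|-2o$. After one time unit, (20) gives $o\ge\kappa\max_{j\ge2}|z_j|$, so all $r_j$ are bounded below by a positive constant. By variation of constants, $z_2,\dots,z_N$ are all positive after a further time $O(\log(1/\mu))$. They then remain positive. So a longer stage of this kind has $z_1\ge1$ and never ends.

Thus $v=1$ for all $s\ge C\mu^{-1/N}$. Before that time, (18) gives $V\le C\mu=O(s^{-N})$. ■

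### B. The Box Cannot Be Replaced by a Cylinder

Let $\psi\in\mathbb R/2\mathbb Z$, $h\in[-3,3]$ and $v\in[-1,1]$. With $\chi=[\,2-4\operatorname{dist}(\psi,1)\,]_0^1$, consider the piecewise-linear network

$$\dot\psi=\operatorname{dist}(\psi,\mathbb Z)+|\mu|,\qquad \dot h=\mu-h+2[h]_{-\chi}^{\chi},\qquad \dot v=[v+h]_{-1}^1-v. \tag{21}$$

*Proposition 2:* The network (21) has $E(s)=O(e^{-s/24})$.

*Proof:* Put $\Lambda=\log(1/\mu)\ge10\log2$. The period of $\psi$ is at most $4\Lambda$. A full passage through $|\psi|\le1/2$ multiplies $h-\mu$ by at most $4\mu^2$. From then on $h\ge0$, so $v$ does not decrease.

Each later stretch with $\chi=1$ lasts at least $2\Lambda-\log16$. During it, $h$ reaches 1 within time $\Lambda+\log2$. For the remaining time, which is at least $\Lambda/2$, we have $\dot v\ge(1-v)/2$. So each period multiplies $1-v$ by at most $e^{-\Lambda/4}$, and $1-v(s)\le2e^{\Lambda/2-s/16}$. By (18),

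$$V\le C\min\big(e^{-\Lambda},\ e^{\Lambda/2-s/16}\big)\le Ce^{-s/24}.\qquad■$$

## VI. Discussion

Theorem 1 and Propositions 1 and 2 concern the same datasets and the same kinds of components. With $N$ neurons on a box, the best worst-case gap is exactly of order $s^{-N}$. Closing one coordinate into a circle makes it exponentially small. On a box, the degree forces an equilibrium of nonzero index, and Lemma 3 carries this index through every order of perturbation. On a circle no such equilibrium need exist. The bias parameter $t$ plays no part in the obstruction.

The results have limits. The lower bounds are worst-case over initial states and say nothing about a prescribed start. The exponent $N$ is shown to be sharp only on $\mathcal F_0$, and richer families may force a smaller one. The network (11) is much larger than (2), its constants are not optimized, and it has not been tested numerically. Its gap converges, but its internal state need not.

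Two questions remain open. One is whether a network with multipliers on a box can be uniformly exponential by avoiding interior equilibria of nonzero index. The other is whether (14) can be achieved with $O(l)$ neurons and polynomial gain.

## VII. Conclusion

This paper studied whether an analog network can train the SVM exponentially fast, uniformly over datasets and initial states. For piecewise-linear networks with analytic weights on a box, it cannot: the order of convergence is at most the number of neurons, and this bound is attained on the family that proves it. With multipliers and one phase neuron, it can. The resulting network has polynomial size and gain, tolerates small disturbances, and treats the GVSVM with $t\ge1$ and the standard SVM alike.
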